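\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Imag}{\operatorname{Im}}

\title{An Elementary Analysis of Adaptive Restart on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
O'Donoghue and Cand\`es argued heuristically that their two adaptive restart
schemes minimize a positive definite quadratic with condition number $\kappa$ to
accuracy $\epsilon$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations. We
give an elementary proof for both schemes, valid for every such quadratic and
every starting point. It rests on one scalar identity, which shows that each
restart divides the squared norm of the gradient by at least three. Under their
assumption that the slowest mode dominates, the implied constant is absolute.
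Without that assumption the constant depends only on the dimension, and an
example shows that this dependence cannot be removed.
\end{abstract}

\section{Introduction}

Nesterov's accelerated gradient method \cite{nes} adds to each gradient step a
multiple of the previous displacement. The best multiple depends on the strong
convexity parameter, which is seldom known. O'Donoghue and Cand\`es \cite{oc}
proposed letting the multiple grow, and setting it back to zero when a cheap test
indicates that the iterates are moving uphill. Their main theoretical conclusion
\cite[\S4.5]{oc} is that on a quadratic this attains the optimal linear rate.

That conclusion is not stated as a formal theorem, and its derivation makes two
main approximations. The momentum is treated as constant, and all eigenvalues but
the smallest are dropped. The dropped eigenvalues matter, since they can make the
test fire much earlier or much later than predicted.

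In this paper we prove the rate without either approximation. We write each mode
as a point in the complex plane, on which an iteration acts by a compression and
a rotation. One identity for this map then takes the place of the characteristic
roots and damping regimes of \cite{oc}. It shows that every restart, however
early, gains a fixed factor. It also shows that nearby modes stay in phase, and
an averaging argument turns this into control of late restarts.

One qualification is necessary. In general our constant depends on the dimension.
If the claim of \cite{oc} is read as having one absolute constant for all
quadratics, then it is false, as we prove in \S\ref{s-example}.

\paragraph{Quadratic minimization.}
After a translation the problem is to minimize
\[
f(x)=\tfrac12x^TAx,\qquad x\in\reals^n,
\]
where $A$ is symmetric with smallest eigenvalue $\mu>0$ and largest eigenvalue
$L$. The optimal value is $0$, and the condition number is $\kappa=L/\mu$. All
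norms are Euclidean.

\section{The accelerated method}

We study Algorithm~1 of \cite{oc} with $q=0$ and step size $1/L$, writing $t_k$
for their $1/\theta_k$. From $y^0=x^0$ and $t_0=1$ it computes, for
$k=1,2,\ldots$,
\begin{equation}\label{e-alg}
\begin{aligned}
x^k&=y^{k-1}-(1/L)\nabla f(y^{k-1}),&\qquad
t_k&=\tfrac12\Bigl(1+\sqrt{1+4t_{k-1}^2}\Bigr),\\
y^k&=x^k+\beta_k(x^k-x^{k-1}),&
\beta_k&=(t_{k-1}-1)/t_k.
\end{aligned}
\end{equation}
The only convergence result we quote is the classical one for the method without
restarts \cite[Theorem~4.4]{bt}. For any convex $f$ with an $L$-Lipschitz
gradient and a minimizer $x^\star$,
\begin{equation}\label{e-classical}
f(x^k)-f(x^\star)\le 2L\|x^0-x^\star\|^2/(k+1)^2.
\end{equation}

\paragraph{The momentum sequence.}
Let $h_k=1/(1-\beta_k)$. We shall use the facts
\begin{equation}\label{e-h}
h_1=1,\qquad \beta_kh_k=h_k-1,\qquad \tfrac13\le h_{k+1}-h_k\le\tfrac12 .
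\end{equation}
Only the last needs checking. Since $t_k^2-t_{k-1}^2=t_k$, the increment
$\Delta_k=t_k-t_{k-1}=1/(1+\sqrt{1-1/t_k})$ decreases from $\Delta_1<2/3$ to
$1/2$, and $t_k(2\Delta_k-1)=\Delta_k^2$. Therefore
\begin{equation}\label{e-hform}
h_k=\frac{t_k}{1+\Delta_k}=\frac23t_k-\frac{\Delta_k^2}{3(1+\Delta_k)} .
\end{equation}
The last fraction decreases and stays in $[1/18,4/45]$, so
$1/3\le h_{k+1}-h_k\le4/9+1/30<1/2$.

\section{Restarting}

\subsection{The two schemes}
To \emph{restart} is to begin (\ref{e-alg}) afresh with the current iterate $x^k$
as $x^0$. The schemes of \cite{oc} restart at the first step $k$ at which a test
quantity is positive.
\begin{itemize}
\item \textbf{Function scheme:} the test quantity is $F_k=f(x^k)-f(x^{k-1})$.
\item \textbf{Gradient scheme:} the test quantity is
$G_k=\nabla f(y^{k-1})^T(x^k-x^{k-1})$.
\end{itemize}
Neither uses $\mu$. Neither fires at $k=1$, which is an ordinary gradient step.
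We call the steps from one start to the next a \emph{run}.

\subsection{Known guarantees}
Provable accelerated rates are available for other restart rules; see, e.g.,
\cite{fq,hl}. Less is known about the two above. Moursi, Pavlovic and Vavasis
\cite{mpv} showed that in one dimension the gradient scheme preserves and
improves (\ref{e-classical}). Bao, Chen, Li and Shen \cite{bcls} proved that it
converges linearly on strongly convex problems, with an improved estimate if the
runs are assumed to have bounded length. They also proved linear convergence on
quadratics for the restarted form of the differential equation of Su, Boyd and
Cand\`es \cite{sbc}. Bao, Chen, Li and Sun \cite{bcls2} constructed a smooth
strongly convex function, not a quadratic, on which the gradient test never
fires. We know of no earlier complete proof of the rate claimed in \cite{oc}.

\subsection{The rate on quadratics}
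Let $f_N$ be the objective value after a total of $N$ iterations, counted across
all runs.

\begin{theorem}\label{t-main}
Let $C=(4000n^3)^{n^2+2}$. For either scheme, every positive definite quadratic
on $\reals^n$, every starting point and every $N$,
\[
f_N\le 3^{\,3-N/(C\sqrt\kappa)}f_0 .
\]
In particular $f_N\le\epsilon f_0$ as soon as
$N\ge C\sqrt\kappa\,(3+\log_3(1/\epsilon))$.
\end{theorem}

When the slowest mode dominates, as is assumed in \cite{oc}, we may take $C=104$
in every dimension; the precise hypothesis is given in \S\ref{s-obs}. In general
no absolute constant will do.

\begin{theorem}\label{t-lower}
There is an absolute constant $\gamma>0$ with the following property. For every
sufficiently large $\kappa$ there are a quadratic with condition number $\kappa$
in dimension $\lceil\sqrt\kappa\rceil+1$ and a starting point with $f_0=1$ such
that, under both schemes, $f_N\ge\gamma\kappa^{-1/4}$ for all
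$N\le\kappa^{7/12}$.
\end{theorem}

\section{Analysis}

In this section we prove Theorem~\ref{t-main}. We scale $f$ so that $L=1$. Until
\S\ref{s-conv} we consider a single run, with starting point $x^0$.

\subsection{The algorithm as a rotation}
As in \cite{oc} we work in an orthonormal eigenbasis of $A$. A coordinate, or
\emph{mode}, with eigenvalue $\lambda$ satisfies
\[
w^1=(1-\lambda)w^0,\qquad
w^{k+1}=(1-\lambda)\bigl(w^k+\beta_k(w^k-w^{k-1})\bigr).
\]
If $\lambda=1$ or $w^0=0$, the mode vanishes for $k\ge1$ and does not affect the
tests for $k\ge2$. We omit such modes from all sums. If none remain, then $x^1=0$
and there is nothing to prove.

Write $\lambda=\sin^2\psi$ with $0<\psi<\pi/2$, and put $s=\sin\psi$ and
$c=\cos\psi$. Note that $s\ge1/\sqrt\kappa$. With $\ii$ the imaginary unit,
define $z_k=u_k+\ii v_k$, a function of $\psi$, by
\begin{equation}\label{e-z}
z_1=e^{\ii\psi},\qquad z_{k+1}=e^{\ii\psi}(u_k+\ii\beta_kv_k).
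\end{equation}
Thus $u_{k+1}=cu_k-s\beta_kv_k$ and $v_{k+1}=su_k+c\beta_kv_k$, and induction on
$k$ gives
\begin{equation}\label{e-w}
w^k=c^ku_kw^0,\qquad w^{k-1}-w^k=sc^{k-1}v_kw^0 .
\end{equation}
The modulus and argument of $z_k$ are a discrete form of Pr\"ufer's variables
\cite{pruefer}. We have $|z_{k+1}|\le|z_k|\le1$, so neither $f$ nor
$\|\nabla f\|$ ever exceeds its value at the start of the run. Also $z_k\ne0$,
because $z_2=ce^{\ii\psi}$ and $\beta_k>0$ for $k\ge2$. Let $\phi_k(\psi)$ be a
continuous choice of $\arg z_k$.

\subsection{An energy identity}
Consider the quantity
\[
P_k=h_ku_k^2+(h_k-1)v_k^2-u_kv_k\cot\psi .
\]
It is a discrete analogue of the classical virial identity for a damped
oscillator, and is similar in spirit to the energy functions of \cite{sbc}.
Undoing the rotation in (\ref{e-z}) gives $cu_{k+1}+sv_{k+1}=u_k$, and so
\[
v_{k+1}^2+u_{k+1}v_{k+1}\cot\psi=u_kv_{k+1}/s=u_k^2+\beta_ku_kv_k\cot\psi .
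\]
Subtract this from $h_{k+1}|z_{k+1}|^2=h_{k+1}(u_k^2+\beta_k^2v_k^2)$ and use
$\beta_kh_k=h_k-1$. The result is
\begin{equation}\label{e-key}
P_{k+1}=\beta_kP_k+(h_{k+1}-h_k)|z_{k+1}|^2,\qquad P_1=0 .
\end{equation}
Each of the two inequalities in (\ref{e-h}) now gives one estimate.

\begin{lemma}\label{l-mode}
For $k\ge2$ and $0<\psi<\pi/2$,
\[
\text{\rm(a)}\quad u_k^2\le\frac13+\frac{u_kv_k\cot\psi}{h_k},
\qquad\qquad
\text{\rm(b)}\quad 0\le\frac{d\phi_k}{d\psi}\le\frac32(k+1+\cot\psi).
\]
\end{lemma}

\begin{proof}
If $P_k\le h_k/3$, then $P_{k+1}\le(h_k-1)/3+(h_{k+1}-h_k)\le h_{k+1}/3$, because
$h_{k+1}-h_k\le1/2$. Hence $P_k\le h_k/3$ for all $k$, which implies (a).

For (b) we use the Wronskian, as in Sturm--Liouville theory. Let
$W_k=u_kv_k'-v_ku_k'=|z_k|^2\phi_k'$, where primes denote derivatives in $\psi$.
Differentiating (\ref{e-z}) gives $W_{k+1}=\beta_kW_k+|z_{k+1}|^2$. Since
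$\beta_1=0$ and $h_{k+1}-h_k\ge1/3$, comparison with (\ref{e-key}) shows that
$0\le W_k\le3P_k$ for $k\ge2$. Finally, $P_k\le(h_k+\frac12\cot\psi)|z_k|^2$ and
$h_k\le(k+1)/2$.
\end{proof}

\subsection{The restart tests}\label{s-obs}
We index the modes by $i$, and write $g_i=\lambda_iw_i^0$ for the coordinates of
$\nabla f(x^0)$. In a sum over $i$, the functions $u_k,v_k,z_k$ are evaluated at
$\psi_i$. A coordinate of $\nabla f(y^{k-1})$ equals $\lambda w^k/c^2$, so for
$k\ge2$ equation (\ref{e-w}) gives
\begin{equation}\label{e-tests}
G_k=-\sum_ig_i^2c_i^{2k-4}\,u_kv_k\cot\psi_i,\qquad
F_k=-\sum_ig_i^2c_i^{2k-2}\bigl(u_kv_k\cot\psi_i+\tfrac12v_k^2\bigr).
\end{equation}
Both contain the last term of Lemma~\ref{l-mode}(a). This is why a restart is
never too early.

\begin{lemma}\label{l-restart}
If either test fires at step $k$, then
$\|\nabla f(x^k)\|^2\le\frac13\|\nabla f(x^0)\|^2$.
\end{lemma}

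\begin{proof}
By (\ref{e-tests}) we have $\sum_ig_i^2c_i^\nu u_kv_k\cot\psi_i<0$ for
$\nu=2k-4$ or $\nu=2k-2$. As $0\le\nu\le2k$, Lemma~\ref{l-mode}(a) gives
\[
\|\nabla f(x^k)\|^2=\sum_ig_i^2c_i^{2k}u_k^2\le\sum_ig_i^2c_i^\nu u_k^2
\le\frac13\sum_ig_i^2c_i^\nu\le\frac13\|\nabla f(x^0)\|^2.\qedhere
\]
\end{proof}

\paragraph{Oscillation over a window.}
The constant momentum approximation of \cite{oc} is accurate over short windows.
Fix $k\ge2$. For $m\ge k$ we have
$|z_{m+1}-e^{\ii\psi}z_m|=|v_m|/h_m\le3|z_k|/k$. Summing over $j$ steps gives
$|z_{k+j}-e^{\ii j\psi}z_k|\le(3j/k)|z_k|$, and hence
$|z_{k+j}^2-e^{2\ii j\psi}z_k^2|\le(6j/k)|z_k|^2$. Define amplitudes and phases
by
\[
a_i(j)=\tfrac12g_i^2c_i^{2(k+j)-4}|z_k(\psi_i)|^2\cot\psi_i>0,\qquad
\alpha_i(j)=2\phi_k(\psi_i)+2j\psi_i .
\]
In (\ref{e-tests}) at step $k+j$ we have $2u_{k+j}v_{k+j}=\Imag z_{k+j}^2$, and
the $i$th terms of the two sums differ by at most
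$a_i(j)(s_i^2+s_ic_i)\le2a_i(j)s_i$. So if $S$ denotes either $F$ or $G$, then
\begin{equation}\label{e-window}
\Bigl|S_{k+j}+\sum_ia_i(j)\sin\alpha_i(j)\Bigr|
\le\sum_ia_i(j)\Bigl(\frac{6j}k+2s_i\Bigr).
\end{equation}

\paragraph{A dominant slow mode.}
This already bounds the length of a run in the situation considered in
\cite{oc}. Let $\lambda_1=\mu$, $\kappa\ge100$ and
$k=\lceil100\sqrt\kappa\rceil$. We say that \emph{the slowest mode dominates} if
every run that reaches step $k$ contains this mode and has
$a_1(0)\ge6\sum_{i>1}a_i(0)$. Since $c_i\le c_1$, the same inequality then holds
for every $j$. The phase $\alpha_1$ advances in steps of $2\psi_1$, so some
$j\le\pi/\psi_1\le\pi\sqrt\kappa$ has $-\sin\alpha_1(j)\ge\cos\psi_1\ge0.99$. For
this $j$ we have $6j/k\le0.19$, and (\ref{e-window}) gives
\[
S_{k+j}/a_1(j)\ge0.99-(0.19+0.2)-(1+0.19+2)/6>0 .
\]
Thus every run is shorter than $104\sqrt\kappa$.

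\subsection{Long runs}
Without a dominant mode the terms in (\ref{e-window}) may cancel. The next lemma
shows that a long run is nevertheless harmless. Let $M=1000n^3$, so that the
constant in Theorem~\ref{t-main} is $C=(4M)^{n^2+2}$.

\begin{lemma}\label{l-long}
If a run reaches step $T\ge C\sqrt\kappa$, then
$\|\nabla f(x^T)\|^2\le3^{-T/C}\|\nabla f(x^0)\|^2$.
\end{lemma}

\begin{proof}
\emph{Choice of window.}
Consider the integers $k=(4M)^p\lceil M^2T/C\rceil$ for $p=0,\ldots,n^2$. The
corresponding intervals $[1/(4k),M/k)$ are disjoint, so one of them contains none
of the differences $|\psi_i-\psi_l|$. Fix that $k$. Any two modes are then either
\emph{near}, with $|\psi_i-\psi_l|<1/(4k)$, or \emph{far}, with
$|\psi_i-\psi_l|\ge M/k$. Moreover $M\sqrt\kappa\le k\le T/8$. Put
$\eta=1/(64n)$, and let $j$ range over the integers in $[0,\eta k]$. The run has
not yet ended, so the test in use satisfies $S_{k+j}\le0$ for all these $j$.

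\emph{A large fast mode gives the bound.}
Suppose that $a_l(j)s_l\ge\eta\max_ia_i(j)$ for some $l$ and $j$. Then
$s_l\ge\eta$, and
\[
\|\nabla f(x^T)\|^2\le2\sum_ia_i(j)\le\frac{2n}\eta a_l(j)s_l
\le64n^2g_l^2c_l^{2k-3}\le64n^2e^{-k\eta^2/2}\|\nabla f(x^0)\|^2 .
\]
Since $k\eta^2/2\ge100n^4T/C$ and $T/C\ge1$, the lemma follows.

\emph{Otherwise the test fires.}
Suppose instead that $a_i(j)s_i<\eta\max_la_l(j)$ for all $i$ and $j$. Each
$\log a_i(j)$ is affine in $j$, so the values of $j$ at which a given mode has
the largest amplitude form an interval. Some mode $l$ is therefore largest on an
interval $\mathcal J$ of at least $\eta k/n$ integers, and $s_l<\eta$. On
$\mathcal J$ the ratios $b_i=a_i/a_l$ are monotone and lie in $[0,1]$, and the
right side of (\ref{e-window}) is at most $8n\eta a_l=a_l/8$.

We isolate mode $l$ by the classical device of averaging against a nonnegative
trigonometric weight. Multiply $S_{k+j}/a_l$ by $1-\sin\alpha_l\in[0,2]$ and sum
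over $\mathcal J$. By (\ref{e-window}),
\begin{equation}\label{e-avg}
0\ge\sum_i\sum_{j\in\mathcal J}b_i\Bigl(\tfrac12\cos(\alpha_i-\alpha_l)
-\tfrac12\cos(\alpha_i+\alpha_l)-\sin\alpha_i\Bigr)-\frac{|\mathcal J|}4 .
\end{equation}
For $i=l$ the first cosine contributes $|\mathcal J|/2$. For any other $i$ near
$l$ it is positive, because Lemma~\ref{l-mode}(b) gives
\[
|\alpha_i-\alpha_l|\le\bigl(3(k+1+\sqrt\kappa)+2j\bigr)|\psi_i-\psi_l|
\le4k|\psi_i-\psi_l|<1 .
\]
Every remaining term oscillates in $j$ with a frequency $2\omega$, and summation
by parts gives $|\sum_{j\in\mathcal J}b_ie^{2\ii j\omega}|\le1/|\sin\omega|$. The
three kinds of term have
\[
|\sin(\psi_i-\psi_l)|\ge\frac M{2k}\ \ (i\text{ far from }l),\qquad
\sin(\psi_i+\psi_l)\ge s_ic_l\ge\frac M{2k},\qquad
\sin\psi_i\ge\frac Mk ,
\]
so together they contribute at least $-3k/M$ for each $i$. The right side of
(\ref{e-avg}) is thus at least
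\[
\frac{|\mathcal J|}4-\frac{3nk}M\ge\frac k{256n^2}-\frac{3k}{1000n^2}>0,
\]
a contradiction.
\end{proof}

\subsection{Convergence of the restarted method}\label{s-conv}
We now complete the proof of Theorem~\ref{t-main}. Divide the first $N$
iterations into runs of lengths $T_1,\ldots,T_r$, of which the last may be
unfinished. Let $D_j$ be the squared norm of the gradient after the $j$th run,
and let $\Lambda=C\sqrt\kappa$. We apply Lemma~\ref{l-long} to the runs with
$T_j\ge\Lambda$ and Lemma~\ref{l-restart} to the others. This gives
$D_j\le3^{-T_j/\Lambda}D_{j-1}$, except that a short final run may lose a factor
of $3$. Hence
\begin{equation}\label{e-grad}
D_r\le3^{1-N/\Lambda}D_0 .
\end{equation}
This is the optimal rate for the gradient. Converting to function values by
$D_0\le2f_0$ and $f_N\le\kappa D_r/2$ costs a factor of $\kappa$, which we
recover as follows.

If some run has $T_j\ge\Lambda$, then
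$3^{-T_j/C}\le3^{1-\sqrt\kappa}\,3^{-T_j/\Lambda}$. So (\ref{e-grad}) improves by
the factor $3^{1-\sqrt\kappa}\le3/\kappa$, and $f_N\le3^{2-N/\Lambda}f_0$.

Otherwise every run is shorter than $\Lambda$. Since $f_N\le f_0$, we may assume
that $N\ge3\Lambda$. Let $p$ be the first index with $T_1+\cdots+T_p\ge\Lambda$;
then $r-p\ge N/\Lambda-2\ge1$. Applying (\ref{e-classical}) to each mode
separately gives $\lambda(w^k)^2\le4(w^0)^2/k^2$, and therefore
$D_j\le8f_0/T_j^2$. By Lemma~\ref{l-restart}, $D_r\le3^{-(r-1-j)}D_j$ for
$j\le p$. Consequently
\[
\Lambda\sqrt{D_r}\le\sum_{j\le p}T_j\sqrt{D_r}
\le\sqrt{8f_0}\sum_{j\le p}3^{-(r-1-j)/2}\le7\sqrt{f_0}\;3^{-(r-1-p)/2},
\]
and $f_N\le\kappa D_r/2\le(25/C^2)\,3^{3-N/\Lambda}f_0$. This proves
Theorem~\ref{t-main}. \qed

\medskip
The last paragraph does not use Lemma~\ref{l-long}. It applies with any $C\ge5$
for which all runs are shorter than $C\sqrt\kappa$. In particular, if the slowest
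mode dominates then the theorem holds with $C=104$.

\section{An example in high dimension}\label{s-example}

Here we prove Theorem~\ref{t-lower}; nothing above depends on this section. We
spread the initial error evenly over many slow modes, so that their ripples
cancel and the objective decays monotonically at a polynomial rate.

\subsection{A continuum of modes}
Su, Boyd and Cand\`es \cite{sbc} observed that in continuous time a mode follows
the function
\[
B(\rho)=\frac{2J_1(\rho)}\rho=\frac2\pi\int_{-1}^1\sqrt{1-\xi^2}\,\cos(\rho\xi)\,d\xi,
\qquad B''+\frac3\rho B'+B=0 .
\]
The integral shows that $B$ and its derivatives are bounded by $1$, that
$|B'(\rho)|\le\rho$, and that $B(\rho)\ge1-\rho^2/8$. We use the following
standard facts about Bessel functions \cite[Chapter~10]{nist}:
$|J_1|\le1/\sqrt2$; $B'(\rho)=-2J_2(\rho)/\rho$; $J_1$ and $J_2$ are positive on
$(0,3]$; and
\[
B(\rho)=\sqrt{8/\pi}\,\rho^{-3/2}\bigl(\cos(\rho-3\pi/4)+\mathcal O(1/\rho)\bigr),
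\qquad\rho\to\infty .
\]
For $R\ge2$ let $H(\tau)=\frac1{R-1}\int_1^RB(\omega\tau)^2\,d\omega$. A change
of variable gives
\begin{equation}\label{e-H}
(R-1)\tau H(\tau)=\int_\tau^{R\tau}B^2,\qquad
(R-1)\tau^2H'(\tau)\le R\tau B(R\tau)^2-\int_\tau^{R\tau}B^2 .
\end{equation}

For $\tau\ge1/2$, the asymptotic formula and continuity show that
$\int_\tau^{2\tau}B^2$ is at least a positive constant times $\tau^{-2}$, whereas
$R\tau B(R\tau)^2=\mathcal O(R^{-2}\tau^{-2})$. Fix $R$ so large that the second
quantity is at most half the first for all $\tau\ge1/2$.

For $0<\tau\le1/2$ we claim that $H'(\tau)<0$. If $R\tau\le3$, this holds because
$BB'<0$ on $(0,3]$. If $R\tau>3$, it follows from (\ref{e-H}), since
$R\tau B(R\tau)^2\le2/3$ and
$\int_{1/2}^2B^2\ge\int_{1/2}^2(1-\rho^2/4)\,d\rho>0.8$.

Using compactness on $[1/R,1/2]$, we obtain a constant $\gamma_0>0$ such that
\begin{equation}\label{e-Hbound}
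H(\tau)\ge\gamma_0\tau^{-3},\qquad H'(\tau)\le-\gamma_0\tau^{-4}
\qquad(\tau\ge1/R).
\end{equation}

\subsection{The quadratic}
Let $\sigma=\arcsin\kappa^{-1/2}$, $m=\lceil\sqrt\kappa\rceil$,
$K=\lceil\kappa^{7/12}\rceil$ and $\delta=\kappa^{-5/12}$. For $i=1,\ldots,m$
take
\[
\omega_i=1+(R-1)(i-1)/m,\qquad\psi_i=\sigma\omega_i,\qquad
\lambda_i=\sin^2\psi_i,\qquad\lambda_i(w_i^0)^2=2/m .
\]
Add one more eigenvalue equal to $1$, with initial coordinate $0$. The condition
number is $\kappa$, and $f_0=1$. We show that neither test fires in the first $K$
steps of (\ref{e-alg}).

\paragraph{Comparison with the continuum.}
The function $Z=B-\ii B'$ satisfies $Z'=\ii Z-(3\ii/\rho)\Imag Z$. By Taylor's
theorem, and since $|\Imag Z(k\psi)|\le k\psi$,
\[
Z((k+1)\psi)=e^{\ii\psi}\Bigl(Z(k\psi)-\frac{\ii}{h_k}\Imag Z(k\psi)\Bigr)
+\mathcal O\Bigl(\psi^2+k\psi\Bigl|\frac3k-\frac1{h_k}\Bigr|\Bigr).
\]
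Apart from the error term this is the map in (\ref{e-z}), which is real-linear
and has norm at most one. The errors therefore at worst add. From
$\Delta_k-1/2=\Delta_k^2/(2t_k)$ and (\ref{e-hform}) we get
$h_k=k/3+\mathcal O(\log(k+1))$. Also $z_1-Z(\psi)=\mathcal O(\psi)$. So for
$k\le K$,
\[
|z_k(\psi_i)-Z(k\psi_i)|=\mathcal O(K\sigma^2+\sigma\log^2K)=\mathcal O(\delta),
\qquad c_i^{2k}=1-\mathcal O(\delta).
\]
Put $\tau=k\sigma$ and substitute these estimates into (\ref{e-w}) and
(\ref{e-tests}). Up to $\mathcal O(\delta)$, the value $f(x^k)$ is
$\frac1m\sum_iB(\omega_i\tau)^2$, and both $F_k/\sigma$ and $G_k/\sigma$ are
$\frac2m\sum_i\omega_iB(\omega_i\tau)B'(\omega_i\tau)$. These are Riemann sums
for $H(\tau)$ and $H'(\tau)$, with error
$\mathcal O((1+\tau)/m)=\mathcal O(\delta)$. Thus, for $2\le k\le K$ and
$S\in\{F,G\}$,
\begin{equation}\label{e-compare}
f(x^k)=H(k\sigma)+\mathcal O(\delta),\qquad
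S_k/\sigma=H'(k\sigma)+\mathcal O(\delta).
\end{equation}

\paragraph{No restart occurs.}
If $k\sigma\le1/R$, then $k\psi_i\le1$. In the first quadrant, compressing the
imaginary part can only reduce the argument, so $0<\arg z_k\le k\psi_i$. Hence
$u_k,v_k>0$, and both quantities in (\ref{e-tests}) are negative.

If $1/R\le k\sigma\le K\sigma$, we use $K\sigma\sim\kappa^{1/12}$. By
(\ref{e-Hbound}) and (\ref{e-compare}), for large $\kappa$,
\[
S_k/\sigma\le-\tfrac12\gamma_0\kappa^{-4/12}+\mathcal O(\kappa^{-5/12})<0 .
\]
So neither scheme restarts, and the objective decreases throughout. For every
$N\le K$ it follows that
$f_N\ge f(x^K)=H(K\sigma)+\mathcal O(\delta)\ge\frac12\gamma_0\kappa^{-1/4}$. This
proves Theorem~\ref{t-lower}. \qed

\section{Summary}
On a positive definite quadratic, the identity (\ref{e-key}) shows that every
restart of either scheme divides the squared norm of the gradient by at least
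three. The optimal rate can therefore fail only through a late restart. Late
restarts do not occur when the slowest mode dominates, and in any fixed dimension
they cost at most a constant factor. When the dimension grows with $\kappa$ they
can cost a power of $\kappa$, so that even a bound of order
$\sqrt\kappa\log(\kappa/\epsilon)$ fails. We have not tried to optimize the
constant in Theorem~\ref{t-main}, and we do not know its true growth with $n$.

\end{document}
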